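# Optimal Descent Steps Do Not Improve the $\epsilon^{-3}$ Complexity of the Regularized Newton Method on Convex Functions with Bounded Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. A. Polyak asked whether an optimal step length can improve the complexity of his regularized Newton method (rnm). For convex $f$ with $\nabla^2f\preceq L_0I$ and initial gap $\Delta$, the best known bound for reaching $\|\nabla f\|\le\epsilon$ is $O(L_0^2\Delta\epsilon^{-3})$ steps. For every small $\epsilon$ we construct one convex $C^\infty$ function on which this many steps are necessary, up to an absolute constant, for all step length sequences that never increase $f$. The sequence may be chosen with complete knowledge of $f$. The dimension is exponential in the number of steps. If the function may depend on a deterministic rule that uses finitely many evaluations, the same bound holds in the plane and for arbitrary real steps. As in Polyak's analysis, no global Lipschitz constant is prescribed for the Hessian.

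## 1. Introduction.

Newton's method can be made globally convergent on convex functions by shifting the Hessian and damping the step. In the rnm of R. A. Polyak [11] (see also [7]) the shift is the gradient norm:
$$x^{k+1}=x^k-t_k\big(\nabla^2f(x^k)+\|\nabla f(x^k)\|I\big)^{-1}\nabla f(x^k).\tag{1}$$

The analysis in [11] gives $\|\nabla f\|\le\epsilon$ after $O(\epsilon^{-4})$ steps, and its last section asks whether the optimal step length does better. The exponent was lowered to 3 in [12, Theorem 9.1]. This is still worse than the elementary bound $2L_0\Delta\epsilon^{-2}$ for the gradient method.

Faster regularized methods are known when higher derivatives obey a global Lipschitz or Hölder bound [3], [8], [13]. The global analysis of [11] assumes no such bound, and neither do we.

Slow nonconvex examples for second-order methods are given in [2], and convex examples on which Newton's method with line search fails are given in [4]. The worst case of exact line search along inexact or variably preconditioned directions is studied in [5], [6].

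These results concern the trajectory of a given method, and another step rule may be fast on the same function. For the gradient method, planned step sequences even improve the worst-case rate [1]. A bound for the optimal step length must therefore control a continuum of trajectories on one function.

Our main result, Theorem 3, does this for all *descent sequences*, that is, sequences (1) with $f(x^{k+1})\le f(x^k)$ for every $k$. It covers the first global method of [11], exact line search, randomized descent rules and the best descent steps in hindsight. We know of no earlier lower bound of order $\epsilon^{-3}$ for (1) on convex functions.

The main obstacle is that a Hessian cannot be prescribed freely along a line with direction $d$, because $\nabla^2f\,d$ is the derivative of the gradient along that line. We build a family of matrices in which a member can be deformed, without changing its product with $d$, into one whose regularized Newton direction (rnd) is almost orthogonal to the gradient.

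Three ingredients have predecessors. Spoiling a direction with an unused dimension appears in [6]. Chains of coordinates are standard in lower bounds [10]. Small, fast spirals in extra dimensions come from Nash [9].

Section 2 contains the upper bound and a perturbation lemma. Section 3 treats deterministic rules in the plane. The matrix family is built in Section 4 and turned into a function in Section 5.

## 2. Upper bound and normalization.

Let $\mathcal F(L_0,\Delta)$ consist of the pairs $(f,x^0)$, in any finite dimension, such that $f\in C^2$ has a nonempty bounded optimal set, $0\preceq\nabla^2f\preceq L_0I$, and $f(x^0)-\min f\le\Delta$. Let $D$ bound the distance from the points of $\{f\le f(x^0)\}$ to a minimizer $x^*$. Let $m(x)$ be the least eigenvalue of $\nabla^2f(x)$.

We first record the bound to be matched. Its part in terms of $\Delta$ is essentially that of [12].

**Theorem 1.** *For $(f,x^0)\in\mathcal F(L_0,\Delta)$, method (1) with Polyak's step $t_k=(m(x^k)+\|\nabla f(x^k)\|)/L_0$ reaches $\|\nabla f\|\le\epsilon$ in at most*
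$$2L_0(L_0+\epsilon)\epsilon^{-3}\min\{\Delta,2D\epsilon\}$$
*steps.*

[Proof]: Let $g$ be the gradient and $r$ the rnd. Then $-(g,r)\ge L_0t\|r\|^2$ and $-(g,r)\ge\|g\|^2/(L_0+\|g\|)$. Hence
$$f(x)-f(x+tr)\ge-\tfrac12t(g,r)\ge\psi(\|g\|),\qquad\psi(a)=\frac{a^3}{2L_0(L_0+a)}.$$
Put $\Delta_k=f(x^k)-f(x^*)\le D\|\nabla f(x^k)\|$. Since $\psi(a)/a^2$ increases, a step with $\|g\|>\epsilon$ gains at least $\psi(\epsilon)\max\{1,\Delta_k/(D\epsilon)\}^2$. The number of such steps is therefore at most
$$\psi(\epsilon)^{-1}\int_0^\Delta\max\{1,a/(D\epsilon)\}^{-2}\,da\le\psi(\epsilon)^{-1}\min\{\Delta,2D\epsilon\}.\qquad\square$$

For the lower bounds we change units. Let $C_0=1000$, and let $C_1\ge110$ be an absolute constant, to be fixed in Lemma 2. Put
$$\beta=\frac{C_1\epsilon}{L_0},\qquad R=(10\beta)^{-1/2},\qquad u^0=\frac{\Delta}{4\epsilon\beta},\qquad N=\Big\lfloor\frac{R^2u^0}{20}\Big\rfloor=\Big\lfloor\frac{L_0^2\Delta}{800C_1^2\epsilon^3}\Big\rfloor .$$
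We assume $\epsilon\le cL_0$ with a small absolute $c>0$, so that $R$ is large.

The function $F(x)=\epsilon\beta f(x/\beta)$ has $\nabla F(\beta x)=\epsilon\nabla f(x)$ and $\nabla^2F(\beta x)=(L_0/C_1)\nabla^2f(x)$. Its rnd at $\beta x$ is a positive multiple of
$$r(x)=-C_0\big(\nabla^2f(x)+\beta\|\nabla f(x)\|I\big)^{-1}\nabla f(x).\tag{2}$$
It suffices to find $f$ such that, for the iterates along (2),
$$0\prec\nabla^2f\preceq C_1I,\qquad f(x^0)-\min f\le4u^0,\qquad\|\nabla f(x^k)\|>1\quad(k\le N).\tag{3}$$

Fix an even $\varphi\in C^\infty(\mathbf R)$ with $\varphi(u)=u^2/2$ for $|u|\le2$, $0<\varphi''\le1$ and $|\varphi'|\le3$.

Fix also a smooth $\chi_0:\mathbf R\to[0,1]$ equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For small $\kappa>0$ put $\chi(q)=\chi_0(\kappa\ln\|q\|)$, with $\chi(0)=1$. Then $\chi=1$ near 0, $\chi=0$ for $\|q\|\ge\kappa$, and
$$\|q\|\,\|\nabla\chi(q)\|+\|q\|^2\|\nabla^2\chi(q)\|=O(\kappa).\tag{4}$$

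**Lemma 1.** *Let $U$ be an open subset of a Euclidean space and $b\in C_c^\infty(U)$, $0\le b\le1$. Let the vectors $Y(w)$ and symmetric matrices $S(w,\tau)$ be smooth in $w\in U$ and $\tau\in[0,1]$, with $S(w,0)=0$. Put*
$$q=y-Y(w),\qquad\tau=b(w)\chi(q),\qquad\Psi(y,w)=\tfrac12(S(w,\tau)q,q),$$
*and $\Psi=0$ for $w\notin U$. Then $\Psi$ is smooth. As $\kappa\to0$, the quantities $\Psi$, $\nabla\Psi$ and $\nabla^2\Psi-q'^TS(w,\tau)q'$ tend to zero uniformly, where $q'=(I,-Y')$. The variable $w$ may be absent.*

[Proof]: Use $(q,w)$ as coordinates. On the support of $\Psi$ we have $\|q\|\le\kappa$, and $w$ lies in a fixed compact set. By (4), $\Psi$ and all terms of its first and second derivatives are $O(\kappa)$, except for the term $S(w,\tau)$ in $\nabla^2_{qq}\Psi$. The change of coordinates has bounded first and second derivatives on this support, so the chain rule gives the claim. □

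## 3. Deterministic rules in the plane.

A *finite rule* is a deterministic procedure that selects $t_k\in\mathbf R$ after evaluating $f,\nabla f,\nabla^2f$ at finitely many adaptively chosen points. It must halt whichever positive definite matrices, bounded by $L_0I$, are reported as the Hessians. Armijo backtracking and the first global method of [11] are examples. Descent is not required.

**Theorem 2.** *There is an absolute $c>0$ such that the following holds for $0<\epsilon\le cL_0$ and $\Delta\ge\epsilon^2/(cL_0)$. For every finite rule, and for exact line search, there is $(F,x^0)\in\mathcal F(L_0,\Delta)$ with $F\in C^\infty(\mathbf R^2)$ and $\|\nabla F(x^k)\|>\epsilon$ for all $k\le cL_0^2\Delta\epsilon^{-3}$.*

[Proof]: For small $c$ we have $u^0\ge8$. Let $f_0(u,z)=\varphi(u)+\varphi(z)$, $x^0=(u^0,0)$ and $V(u,z)=u+|z|/R$. With $g=\nabla f_0(x)$ we have $\lambda=\beta\|g\|\le R^{-2}/2$. Where $V\ge3$, define, with $\operatorname{sgn}0=1$,
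$$d=\begin{cases}(-1/R,\ \operatorname{sgn}z),&|z|\le1/R,\\(0,\ -\operatorname{sgn}z),&1/R<|z|<4/R,\\(1/R,\ -\operatorname{sgn}z),&|z|\ge4/R.\end{cases}$$
In each case $(g,d)\le-1/R$; the first case uses $u\ge2$. On the whole line $x+\mathbf Rd$ we have $V\ge V(x)$ in the first and third cases, and $V\ge V(x)-4R^{-2}$ in the second.

The vector $a=-g/R-\lambda d$ satisfies $\|a\|\le6/R$ and $(a,d)\ge R^{-2}/3$. Therefore
$$A(x)=\frac{aa^T}{(a,d)}+I-\frac{dd^T}{\|d\|^2}$$
satisfies $0\prec A\preceq109I$ and $(A+\lambda I)d=-g/R$.

Run the method for $N$ steps. Report the values and gradients of $f_0$. As the Hessian, report $A(x)$ where $V\ge3$ and $\nabla^2f_0(x)$ elsewhere. By induction $V(x^k)\ge u^0-4kR^{-2}\ge3$, and this implies $\|\nabla f_0(x^k)\|>1$.

Only finitely many points were used. At each of them with $V\ge3$, add to $f_0$ the function of Lemma 1 with $Y=x$ and $S(\tau)=\tau(A(x)-\nabla^2f_0(x))$. For small $\kappa$ the sum $f$ reproduces all reported data. Near each such point its Hessian is close to the segment from $\nabla^2f_0(x)$ to $A(x)$. Also $f=f_0$ near the minimizer 0. Thus (3) holds.

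For exact line search, use the line minimizers of $f_0$. The gradients at these points are unchanged, so they are also the line minimizers of $f$. □

## 4. A family of slow Hessians.

In this section the constants in $O(\cdot)$ are absolute. Let $0<\nu\le1$, $u^0\ge8/\nu$ and $n=4N+6$. For $x=(u,z)\in\mathbf R\times\mathbf R^{2^{n+1}}$ put $\rho=\|z\|$, $\phi(u)=\varphi(\nu u)/\nu$, and
$$f_0(x)=\phi(u)+\tfrac12\rho^2,\qquad X=\{x:\ u^0/4\le u\le2u^0,\ 1/2\le\rho\le3\}.$$
On $X$ we have $2\le\phi'\le3$ and $\lambda:=\beta\|\nabla f_0\|\le R^{-2}/2$.

Take skew-symmetric matrices $J_0,\dots,J_n$ of order $2^{n+1}$ that anticommute and satisfy $J_i^2=-I$. The left multiplications by the generators of a Clifford algebra have these properties. With $\hat z=z/\rho$, the vectors
$$(1,0),\ (0,\hat z),\ (0,J_0\hat z);\qquad(0,J_1\hat z),\dots,(0,J_n\hat z)$$
are orthonormal. We call them the *frame* at $x$ and denote coordinates in it by $(s,v)\in\mathbf R^3\times\mathbf R^n$.

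In the frame, $\nabla f_0=(g,0)$ with $g=(\phi',\rho,0)$. The Hessian of $f_0$ is $A_0=\operatorname{diag}(\phi'',1,1)$ on the $s$-space and the identity on its orthogonal complement.

We want the $s$-part of the rnd to be close to
$$\bar s=\Big(-\frac{1+6\rho-4\rho^2}{\phi'},\ 6-4\rho,\ 1\Big).$$
On $X$ we have $(g,\bar s)=-1$, $|\bar s_1|\le8.5$ and $|\bar s_2|\le6$. Put $\iota=(0,0,1)$ and $a=\iota-C_0g-9\bar s$, so that $(a,\bar s)\ge1$. The matrix $A=9I+aa^T/(a,\bar s)$ satisfies
$$A\succeq9I,\qquad\|A\|=O(1),\qquad A\bar s=\iota-C_0g.\tag{5}$$

The $v$-part of the rnd will be close to $R\xi(\theta)$, where $\xi$ is the following path through the basis $e_1,\dots,e_n$:
$$\xi(j+\tau)=e_j\cos\tfrac{\pi\tau}2+e_{j+1}\sin\tfrac{\pi\tau}2\quad(1\le j<n,\ 0\le\tau\le1),$$
and $\xi(\theta)=(n+1-\theta)_+e_n$ for $\theta\ge n$.

Let $\mathcal N$ be the set of unit vectors within distance $1/4$ of $\xi([1,n])$. Since the entries of $\xi$ are nonnegative,
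$$-1/2\le(\eta,\tilde\eta)\le1\qquad(\eta,\tilde\eta\in\mathcal N).\tag{6}$$
Let $\mathcal D_l$ be the compact set of directions $d=(s_d,R\eta)$ such that $\|s_d\|\le20$, $(s_d)_3=1$, $\eta\in\mathcal N$, and $\eta_i=0$ for $i>l$. For such $d$ put
$$P_d(s,v)=s-R^{-1}(v,\eta)s_d,\qquad\text{so that }P_dd=0.$$

For an integer $1\le l\le n-4$, let $\Sigma_l$ be the set of *states* $\sigma=(\theta,\mu,B)$ with the following properties.

1°. The *level* $\theta$ lies in $[l+2,n+2]$.

2°. $\mu$ is a nonnegative measure on $\mathcal D_l$ of mass $\min\{1,n+2-\theta\}$.

3°. $B$ is an $n\times n$ matrix, and $B_{ij}=0$ unless $j\le l$ and $i\ge\theta-1$.

4°. $\|B\|\le4$, and $\|B\eta-\xi(\theta)\|\le3$ for all $\eta\in\mathcal N$.

With the weak topology on measures, $\Sigma_l$ and $\Sigma^l=\Sigma_1\cup\dots\cup\Sigma_l$ are compact.

For $x\in X$ and a state $\sigma$, write $\xi=\xi(\theta)$ and let $G_0(x,\sigma)$ be the symmetric matrix of the quadratic form
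$$\begin{aligned}&(A_0s,s)+\|v\|^2+\int\big((A-A_0)P_d(s,v),P_d(s,v)\big)\,d\mu(d)\\&\qquad-(1+\lambda-R^{-2})(v,\xi)^2-2R^{-1}s_3(v,\xi)+2R^{-2}(Bv,v).\end{aligned}\tag{7}$$
The state $\sigma_*=(n+2,0,0)$ gives the Hessian of $f_0$. After a small correction, every state of level at most $n-1$ gives an rnd almost orthogonal to the gradient.

**Lemma 2.** *There are an absolute constant $C_1\ge110$ and a continuous symmetric matrix function $G=G_0+T$ on $X\times\Sigma^{n-4}$ with the following properties.*

1. *$0\prec G\preceq(C_1-1)I$.*
2. *$T$ involves only the coordinates $v_i$ with $i\ge\theta-1$, and $T=0$ for $\theta\ge n$.*
3. *If $\theta\le n-1$, then $\bar r(x,\sigma):=-C_0(G+\lambda I)^{-1}(g,0)$ has the form*
$$\bar r=(s,Rs_3\eta),\qquad s=\bar s+O(R^{-1}),\qquad\eta\in\mathcal N,\qquad\eta_i=0\ \text{ for }i>\lceil\theta\rceil.$$

[Proof]: Let $\sigma\in\Sigma_l$. Call $s,v_1,\dots,v_l$ the low coordinates and the others high.

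We first bound $G_0$ from below. If $\theta>n+1$, then $\xi=0$ and $B=0$, so $G_0\succeq A_0\oplus I\succ0$.

If $\theta\le n+1$, then $\mu$ has mass 1. Let $\hat\xi=\xi(\min\{\theta,n\})$ and write $v=Rh\hat\xi+v^\perp$ with $v^\perp\perp\hat\xi$. Both $P_d$ and $B$ annihilate $\hat\xi$. With $Q=\|s\|^2+\|v^\perp\|^2+h^2$, the form (7) is therefore at least
$$9\|s\|^2+\|v^\perp\|^2+\tfrac12h^2-2\|s\||h|-O(R^{-1})Q\ \ge\ Q/4.$$
Thus
$$G_0\succeq\tfrac14R^{-2}I\qquad(\theta\le n+1).\tag{8}$$

Now let $\theta\le n$, so that $\|\xi\|=1$, and put $Z=G_0+\lambda I$. We seek $\bar r=(s,v^-+Rh\xi)$, with $v^-$ supported on $1,\dots,l$, that satisfies the low rows of $Z\bar r=-C_0(g,0)$.

The low block of $Z$ is $A\oplus I+O(R^{-1})$. The low part of $Z(0,R\xi)$ is $(-\iota,R^{-1}B^T\xi)$. By (5), for $h\in[1/2,2]$ the low rows have the unique solution
$$s(h)=\bar s+(h-1)A^{-1}\iota+O(R^{-1}),\qquad v^-(h)=O(R^{-1}).$$
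It is affine in $h$, so the same error bounds hold for its derivative.

On $[1/2,2]$ the function $(h^2+R^{-2}\|v^-(h)\|^2)^{1/2}-s_3(h)$ has derivative at least $1/2$, and its value at 1 is $O(R^{-1})$. Let $h=1+O(R^{-1})$ be its unique zero. Then $s_3-h=O(R^{-4})$, and $\eta=(v^-+Rh\xi)/(Rs_3)$ is a unit vector at distance $O(R^{-2})$ from $\xi$. So $\bar r$ has the form required in assertion 3.

The high part of $Z\bar r$ is $R^{-1}(h-s_3)\xi+R^{-2}Bv^-$. Write it as $-Rh\omega$. Then $\omega=O(R^{-4})$, and $\omega$ is supported on $i\ge\theta-1$. Put
$$T=\min\{1,n-\theta\}\big(\omega\xi^T+\xi\omega^T-(\omega,\xi)\xi\xi^T\big)\quad(\theta\le n),$$
and $T=0$ for $\theta\ge n$. For $\theta\le n-1$ we get $T\bar r=Rh\omega$, which cancels the high part. This proves assertions 2 and 3. Assertion 1 follows from (8), $\|T\|=O(R^{-4})$ and $\|G_0\|=O(1)$.

The construction is continuous on each $X\times\Sigma_l$. If $\sigma\in\Sigma_l\cap\Sigma_{l'}$ with $l<l'$, the coordinates $v_{l+1},\dots,v_{l'}$ are decoupled in (7), so both choices give the same $T$. Hence $G$ is continuous on the union. □

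We identify $\bar r$ with the vector that it represents in the frame at $x$. Along a short step, its coordinates in the moving frame keep their form.

**Lemma 3.** *Let $x\in X$, $\theta\le n-1$ and $0\le t\le4R^{-2}$. In the frame at $x+t\bar r$, the vector $\bar r=\bar r(x,\sigma)$ is a positive multiple of some $d\in\mathcal D_{\lceil\theta\rceil}$, which depends continuously on $(x,\sigma,t)$.*

[Proof]: The $z$-part of $\bar r=(s,v)$ is $\bar r_z=s_2\hat z+J\hat z$, where $J=s_3J_0+\sum v_iJ_i$. Since $J^2$ is a multiple of $I$, the plane spanned by $\hat z$ and $J\hat z$ is $J$-invariant. It contains $z_t=z+t\bar r_z$, whose norm is $\rho_t=\rho+O(R^{-2})$. Hence $\bar r_z=\tilde s_2\hat z_t+\gamma J\hat z_t$ for some $\tilde s_2,\gamma$.

Taking inner products with $z_t$ and $Jz_t$ gives
$$\tilde s_2=(\rho s_2+t\|\bar r_z\|^2)/\rho_t,\qquad\gamma=\rho/\rho_t.$$
In particular $|\tilde s_2|\le14+O(R^{-1})$. The new coordinates are $(s_1,\tilde s_2,\gamma s_3,\gamma Rs_3\eta)$. Division by $\gamma s_3=1+O(R^{-1})$ gives $d$. □

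The next lemma is the key step. It lowers the level while keeping the product $Gd$ fixed.

**Lemma 4.** *For $l\le n-4$ there is a continuous map $\Phi_l:\Sigma^l\times\mathcal D_l\times[0,1]\to\Sigma^l$ with $\Phi_l(\sigma,d,0)=\sigma$ such that:*

1. *the level of $\Phi_l(\sigma,d,\tau)$ is nonincreasing in $\tau$ and is at most $l+3$ at $\tau=1$;*
2. *$G(x,\Phi_l(\sigma,d,\tau))\,d$ does not depend on $\tau$, for every $x\in X$.*

[Proof]: States with $\theta\le l+2$ are left fixed. A state of $\Sigma^l$ with $\theta\ge l+2$ lies in $\Sigma_l$. For such a state and $d=(s_d,R\eta)$, put $\omega=B\eta-\xi(\theta)$. Define a path for $0\le\alpha\le\theta-l-2$ by
$$\theta_\alpha=\theta-(\alpha-1)_+,\qquad B_\alpha=\begin{cases}(1-\alpha)B+\alpha B\eta\eta^T,&\alpha\le1,\\(\omega+\xi(\theta_\alpha))\eta^T,&\alpha\ge1.\end{cases}$$
Obtain $\mu_\alpha$ from $\mu$ by adding at $d$ the mass required by 2°. Properties 1°–3° are immediate.

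To check 4°, let $\alpha\ge1$, $\tilde\eta\in\mathcal N$ and $\gamma=(\eta,\tilde\eta)$. Since $\|\omega\|\le3$, we have $\|B_\alpha\|\le4$. By (6),
$$\|B_\alpha\tilde\eta-\xi(\theta_\alpha)\|=\|\gamma\omega-(1-\gamma)\xi(\theta_\alpha)\|\le3|\gamma|+1-\gamma\le3.$$
The same computation applies to $B\eta\eta^T=(\omega+\xi(\theta))\eta^T$, so the case $\alpha\le1$ follows by convexity.

Let $\Phi_l(\sigma,d,\tau)$ be the state at $\alpha=\tau(\theta-l-2)$. This map is continuous and satisfies assertion 1.

The added mass does not change $Gd$, because $P_dd=0$. Along the path $(\xi,\eta)=0$, $B_\alpha^T\eta=0$ and $Td=0$. The second line of (7) therefore contributes to $Gd$ only the $v$-vector
$$R^{-1}(B_\alpha\eta-\xi(\theta_\alpha))=R^{-1}\omega,$$
which is constant. □

## 5. One function for all descent steps.

We now fix the data of Section 4 and construct a function whose Hessians approximate the matrices $G$.

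Let $E$ be a Euclidean space of points $y=(x,p)$, where $p$ is a vector of auxiliary coordinates. Put $f_*(y)=f_0(x)+\|p\|^2/2$. Let $\mathbf G(y,\sigma)$ be the operator on $E$ equal to $G(x,\sigma)$ on the span of the frame and to the identity on its orthogonal complement.

A *$\delta$-realization of order $l$* consists of $f\in C^\infty(E)$ and a continuous map $\sigma:E\to\Sigma^l$ such that $f=f_*$ for $x\notin X$, while for $x\in X$
$$|f-f_*|\le\delta,\qquad\|\nabla f-\nabla f_*\|\le\delta,\qquad\|\nabla^2f(y)-\mathbf G(y,\sigma(y))\|\le\delta .$$
We write $\theta(y)$ for the level of $\sigma(y)$. By Lemma 2 and compactness, $\mathbf G$ is uniformly positive definite. Hence $0\prec\nabla^2f\preceq C_1I$ for small $\delta$.

Fix $y^0$ with $u=u^0$, $\rho=1$ and $p=0$. With $r$ from (2) and $\bar t=3R^{-2}$, define increasing compact sets
$$M_{-1}=\emptyset,\qquad M_0=\{y^0\},\qquad M_{k+1}=\{y+tr(y):\ y\in M_k,\ 0\le t\le\bar t\,\}\quad(k\ge0).$$

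Below, $o(1)$ denotes a quantity that tends to zero with $\delta$. Its rate may depend on the data of Section 4, but not on $E$ or on the realization.

**Lemma 5.** *Let $k\le N$, let $\delta$ be small, and suppose that $\theta\le n-1$ on $M_k$. Then:*

1. *$r(y)=(\bar r(x,\sigma(y)),0)+o(1)$ on $M_k$;*
2. *$1\le\rho\le2$, $|u-u^0|\le5(k+1)R^{-2}\le u^0/2$ and $p=o(1)$ on $M_{k+1}$;*
3. *if $y\in M_k$ and $f(y+tr(y))\le f(y)$, then $0\le t\le\bar t$.*

[Proof]: We use induction on $k$. At a point of $M_k$ we have $x\in X$ and $p=o(1)$. Assertion 1 then follows from the uniform positive definiteness of $\mathbf G$.

For $1\le\rho\le2$ we have $|\bar s_1|\le3/2$. So a step with $0\le t\le\bar t$ changes $u$ by at most $5R^{-2}$ and $p$ by $o(1)$. It changes $\rho^2$ by
$$t\big(2\rho(6-4\rho)+tR^2+O(R^{-1})+o(1)\big).$$
This change is $O(R^{-2})$. It is nonnegative for $\rho\le5/4$ and nonpositive for $\rho\ge7/4$. Assertion 2 follows.

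Finally, $(g,\bar s)=-1$ gives
$$f(y+\bar tr)-f(y)\ge\big(-3+\tfrac92-O(R^{-1})\big)R^{-2}-o(1)>0.$$
Since $f$ is convex and $r$ is a descent direction, assertion 3 follows. □

**Lemma 6.** *For every $0\le k\le N$ and $\delta>0$ there is a $\delta$-realization of order $l=4k+1$ with $\theta\le l+3$ on $M_k$.*

[Proof]: For $k=0$ use no auxiliary coordinates. Take any $d\in\mathcal D_1$ and put $\sigma(y)=\Phi_1(\sigma_*,d,\chi(y-y^0))$. Approximate
$$\mathbf G(y^0,\Phi_1(\sigma_*,d,\tau))-\mathbf G(y^0,\sigma_*)$$
uniformly by a smooth $S(\tau)$ with $S(0)=0$. Add to $f_0$ the function of Lemma 1 with $Y=y^0$ and small $\kappa$.

Now let $(f,\sigma)$ satisfy the claim for some $k<N$ and a small $\delta$. We construct an $o(1)$-realization of order $l+4$ that satisfies the claim for $k+1$. This suffices, because $\delta$ is arbitrary.

*Step 1: the steps that need repair.* Consider the compact set
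$$\mathcal P=\{(y,t)\in M_k\times[0,\bar t\,]:\ \theta(y+tr(y))\ge l+4\}.$$
If it is empty, there is nothing to do. It contains no pair with $t=0$ or $y\in M_{k-1}$, since then $y+tr(y)\in M_k$.

Let $P$ be the projection of $\mathcal P$ to $E$. Choose $b\in C_c^\infty(E)$, $0\le b\le1$, equal to 1 near $P$ and to 0 near $M_{k-1}$. By Lemma 5 we may take its support in the region where $x\in\operatorname{int}X$ and $\|\nabla f\|<5$.

*Step 2: recording the origin of a step.* Add coordinates $w=(w_0,\dots,w_{3\dim E})$. Take a smooth compactly supported $\ell(w)$ equal to $\sum w_i$ near 0. For $\zeta>0$ put
$$f_1(y,w)=f(y)+\tfrac12\|w\|^2-\zeta b(y)\ell(w),\qquad\lambda_1(y)=\beta\|\nabla f_1(y,0)\|,$$
$$f_2(y,w)=f_1(y,w)+\tfrac\delta2\,b(y)\chi(w)(1+\lambda_1(y))\sum_i\gamma_i(y)w_i^2.$$
Here $\gamma_0=0$, and the other $\gamma_i$ are the functions
$$y_j/K,\qquad\cos\Lambda y_j,\qquad\sin\Lambda y_j\qquad(1\le j\le\dim E),$$
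where $K$ bounds $\|y\|$ on the support of $b$. We choose $\zeta$, then $\Lambda$, then the parameter $\kappa$ of $\chi$.

On $w=0$ the last term of $f_2$ has zero gradient. It changes only the $ww$-block of the Hessian there, by a diagonal matrix of norm at most $2\delta$. Let $r_2(y)$ be the direction (2) of $f_2$ at $(y,0)$. It is independent of $\kappa$. As $\zeta\to0$ it tends to $(r(y),0)$, uniformly in $y\in M_k$ and in $\Lambda$.

Fix $\zeta$ so small that this difference and the $C^2$-norm of $\zeta b\ell$ are at most $\delta$. Regard $\theta$ as independent of $w$. By its uniform continuity on compact sets, we can also ensure that
$$\theta\big((y,0)+tr_2(y)\big)\le l+5\qquad\text{for }(y,t)\in(M_k\times[0,\bar t\,])\setminus\mathcal P.\tag{9}$$

For $y$ near $P$ the Hessian of $f_2$ at $(y,0)$ is block diagonal. The $E$-part $r_1(y)$ of $r_2(y)$ is therefore smooth and independent of $\Lambda$. A step of length $t$ from $(y,0)$ produces
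$$w_i=\frac{tC_0\zeta}{(1+\lambda_1(y))(1+\delta\gamma_i(y))}.\tag{10}$$
Let $W$ be the set of vectors (10) with $(y,t)\in\mathcal P$. It is compact, and it lies in a compact subset of the open positive orthant that does not depend on $\Lambda$.

*Step 3: reading the record.* For $w$ in the positive orthant form the numbers $(w_0/w_i-1)/\delta$, $i\ge1$. Name them $a_j/K$, $c_j$, $s_j$, in the order of the $\gamma_i$. Define
$$\pi_j(w)=a_j+\Lambda^{-1}(s_j\cos\Lambda a_j-c_j\sin\Lambda a_j).$$
At the point (10) we have $a_j=y_j$, $c_j=\cos\Lambda y_j$ and $s_j=\sin\Lambda y_j$. Hence $\pi(w)=y$ and $\partial\pi_j/\partial a_j=0$ there. The derivatives in $c_j$ and $s_j$ are at most $1/\Lambda$ in absolute value. So $\pi'\to0$ uniformly on $W$ as $\Lambda\to\infty$.

Near $W$ put
$$t(w)=\frac{w_0(1+\lambda_1(\pi(w)))}{C_0\zeta},\qquad Y(w)=\pi(w)+t(w)r_1(\pi(w)).$$
Every step indexed by $\mathcal P$ ends at a point $(Y(w),w)$ with $w\in W$.

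Let $\Pi(w)$ be the orthogonal projector onto $r_1(\pi(w))^\perp$. Then
$$\Pi Y'=\Pi(I+t\,r_1')\pi'.$$
Fix $\Lambda$ so large that
$$\|\Pi Y'\|<\delta\quad\text{on }W.\tag{11}$$
Then fix $\kappa$ so that $\|f_2-f_1\|_{C^2}=O(\delta)$. This is possible by Lemma 1, with the roles of $y$ and $w$ exchanged.

*Step 4: repairing the Hessian.* Take a small neighborhood $U$ of $W$ with compact closure in the positive orthant. We can assume that on $\overline U$ inequality (11) holds, $\theta(\pi(w))\le l+4$, $0<t(w)\le4R^{-2}$, and the $x$-parts of $\pi(w)$ and $Y(w)$ lie in $\operatorname{int}X$.

Apply Lemma 3 to the $x$-part of $\pi(w)$, the state $\sigma(\pi(w))$ and the step $t(w)$. It gives a continuous $d(w)\in\mathcal D_{l+4}$. With $Y=Y(w)$, put
$$S_0(w,\tau)=\mathbf G\big(Y,\Phi_{l+4}(\sigma(Y),d(w),\tau)\big)-\mathbf G(Y,\sigma(Y)).$$
By Lemma 4, $S_0$ annihilates the vector with coordinates $d(w)$ in the frame at $Y$.

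By Lemma 5 and the choice of $\zeta$, for $w\in W$ the vector $r_1(\pi(w))$ equals $(\bar r,0)+o(1)$. Hence the $x$-part of $Y$ is within $o(1)$ of the point $x+t\bar r$ of Lemma 3. The annihilated vector therefore makes an angle $o(1)$ with $r_1(\pi(w))$. After shrinking $U$, this holds on $\overline U$. Since $\|S_0\|\le2C_1$, we get $\Pi S_0\Pi=S_0+o(1)$.

Choose a smooth symmetric $S_1$ within $\delta$ of $S_0$ on $\overline U\times[0,1]$, with $S_1(w,0)=0$. Put $S=\Pi S_1\Pi$. By (11),
$$(I,-Y')^T\,S\,(I,-Y')=S_0\oplus0+o(1).\tag{12}$$
Take $\tau(y,w)$ and $\Psi$ from Lemma 1, using a bump function on $U$ that equals 1 on $W$ and a new small $\kappa$. Set
$$\tilde f=f_2+\Psi,\qquad\tilde\sigma(y,w)=\begin{cases}\Phi_{l+4}(\sigma(y),d(w),\tau(y,w)),&w\in U,\\\sigma(y),&w\notin U.\end{cases}$$
The map $\tilde\sigma$ is continuous. Wherever $\tau\ne0$ we have $\|y-Y(w)\|\le\kappa$. So Lemma 1, (12) and uniform continuity show that, for small $\kappa$, the pair $(\tilde f,\tilde\sigma)$ is an $o(1)$-realization of order $l+4$.

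*Step 5: the new reachable sets.* Near $M_{k-1}\times\{0\}$ we have $\tilde f=f+\|w\|^2/2$. Therefore the reachable sets of $\tilde f$ are $M_j\times\{0\}$ for $j\le k$. Near $w=0$ we have $\tilde f=f_2$, so the next set consists of the points $(y,0)+tr_2(y)$ with $y\in M_k$ and $0\le t\le\bar t$.

If $(y,t)\in\mathcal P$, then $\tau=1$ at this point, and its level is at most $l+7$ by Lemma 4. Otherwise its level is at most $l+5$ by (9), because $\Phi_{l+4}$ never raises a level. This is the claim for $k+1$. □

We can now prove the main result.

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $0<\epsilon\le cL_0$, $0<m\le cL_0$ and $\Delta\ge32\epsilon^2/m$. Then there is $(F,x^0)\in\mathcal F(L_0,\Delta)$, with $F$ strictly convex and $C^\infty$, in dimension $2^{O(L_0^2\Delta\epsilon^{-3})}$, such that:*

1. *every descent sequence (1) for $F$ from $x^0$ satisfies*
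$$\|\nabla F(x^k)\|>\epsilon\qquad\text{for all }k\le cL_0^2\Delta\epsilon^{-3};$$
2. *on the ball $\|x-x^*\|\le\epsilon/m$, the function $F$ is quadratic and $\nabla^2F\succeq mI$;*
3. *the set $\{F\le F(x^0)\}$ lies within distance $2\Delta/\epsilon$ of $x^*$.*

[Proof]: Put $\nu=C_1m/L_0\le1$. The assumption on $\Delta$ says that $u^0\ge8/\nu$. Take $f$ from Lemma 6 with $k=N$ and small $\delta$. Let $F(\cdot)=\epsilon\beta f(\cdot/\beta)$, with starting point $\beta y^0$.

The convex function $f$ equals $f_*$ on the ball $\|y\|\le1/\nu$. There it is quadratic, with Hessian at least $\nu I$ and minimizer 0. This proves assertion 2. Also $f(y^0)-f(0)\le3u^0+1\le4u^0$.

By Lemma 5, every descent sequence from $y^0$ has its $k$-th point in $M_k$ for $k\le N$. On these sets $\|\nabla f\|\ge\phi'(u)-\delta>1$. Thus (3) holds, and assertion 1 follows.

On the level set we have $f_*\le4u^0$. Since $\phi(u)\ge2|u|-2/\nu$, this implies $\|y\|\le8u^0$. As $8\beta u^0=2\Delta/\epsilon$, assertion 3 follows.

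The initial dimension is $1+2^{n+1}$, and each of the $N$ stages multiplies it by at most 5. □

## 6. Concluding remarks.

For small $\epsilon$, Theorems 1 and 3 show that the worst-case complexity of the rnm on $\mathcal F(L_0,\Delta)$ is $\Theta(L_0^2\Delta\epsilon^{-3})$, both for Polyak's explicit step and for the best descent sequence. If the radius $D$ is prescribed instead of the gap, the choice $\Delta=D\epsilon/2$ gives $\Theta(L_0^2D\epsilon^{-2})$.

The first term of bound (38) in [11] counts the steps needed to make the gradient smaller than a fixed fraction of $m^2/(m+0.5L)$. Here $m$ and $L$ are the convexity constant and the Lipschitz constant of the Hessian near $x^*$. By assertion 2, our example meets these local assumptions for every $L\ge0$. In the range of Theorem 3, the exact order of this count for optimal descent steps is therefore $L_0^2\Delta(m+0.5L)^3m^{-6}$.

The construction uses only that the normalized shift is a smooth function of the nonzero gradient and lies in $[0,R^{-2}/2]$ on $X$. For the shift $\|\nabla f\|^\alpha$ with $0<\alpha\le1$, it applies with $R^2=L_0/(10C_1\epsilon^\alpha)$. For small $\epsilon$ it then gives the lower bound $cL_0^2\Delta\epsilon^{-2-\alpha}$.

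Two questions remain open. We do not know whether Theorem 3 holds in a dimension polynomial in the number of steps. We also do not know whether steps that increase $f$ can improve the exponent when they are chosen at random or in hindsight. Theorem 2 excludes this only for finite deterministic rules.
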